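# Uniform Inference for Classification Policies with an Arbitrary Sieve of Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform inference on the policy function that a strictly convex surrogate loss identifies in cost-sensitive binary classification. For a general sieve of dimension $k$ and envelope $\xi_k$, Liu, Liu, Sasaki and Wan (2025) justify Gaussian inference when $k^4\xi_k^2/n\to0$ up to logarithms. In the leading case $\xi_k^2\asymp k$, this means $k\ll n^{1/5}$. We show that their estimator cannot in general be taken beyond $k\approx\sqrt n$: even under exact specification, the coverage of its confidence band can tend to zero. We then construct a corrected estimator with the same asymptotic variance. For bounded weights, it has a uniform linear representation, a Gaussian approximation and valid bootstrap bands whenever $\xi_k^2\le n\exp(-4\sqrt{\log n\log\log n})$. This allows $k=n^{1-o(1)}$, and the exponent one is optimal. We require neither local support nor a bound on the Lebesgue constant of the sieve.

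## 1 Introduction

Maximum score estimation (Manski, 1975), utility-based prediction (Elliott and Lieli, 2013) and treatment choice (Kitagawa and Tetenov, 2018) all minimize a weighted misclassification risk. This risk determines only the sign of the policy function. Liu, Liu, Sasaki and Wan (2025, hereafter LLSW) select one representative function through a strictly convex surrogate loss and estimate it on a sieve. Their Theorem 5.1 gives a uniform rate and a Gaussian approximation, from which they obtain confidence bands for the optimal rule.

Their result allows a general sieve, but only a small one. With $k$ basis functions and envelope $\xi_k$, the Gaussian approximation requires $k^4\xi_k^2(\log k)^6(\log n)^2=o(n)$. Yet the Gram matrix can be estimated as soon as $\xi_k^2\log k=o(n)$. We ask whether uniform inference is possible between these two conditions without further structure on the sieve.

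Proposition 1 shows that a better Gaussian coupling cannot settle this question. In a correctly specified model with $\xi_k^2=k$, the band of LLSW has vanishing coverage when $k\gg\sqrt{n\log n}$. When $k\gg n^{2/3}$, it certifies the wrong action at one covariate value.

Theorems 4.1 and 4.2 show that a corrected estimator covers the whole range up to a factor $n^{o(1)}$. It has the usual sandwich variance, and the usual score bootstrap applies to it.

The main new ingredient is a correction step with two properties. If its inputs are unbiased and uniformly accurate, its output is nearly unbiased and uniformly accurate. If its inputs are only close to such vectors in Euclidean norm, the step shrinks that distance. The second property holds even when the inputs are very inaccurate at some covariate values, so the step can be iterated from the zero vector. Table 1 compares the resulting range with earlier work.

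| Reference | Regressors | Inference | Range of $k$ |
|---|---|---|---|
| LLSW | general sieve | uniform | $n^{1/5}$ |
| Cattaneo, Feng and Shigida (2025) | partitioning bases | uniform | $n^{1/3}$ |
| Portnoy (1988); He and Shao (2000) | general | one functional | $n^{1/2}$ |
| Lin et al. (2024), jackknife | general | one functional | $n^{2/3}$ |
| This paper | general sieve | uniform | $n^{1-o(1)}$ |

*Table 1: Growth of the dimension allowed for Gaussian inference on nonlinear M-estimation problems, ignoring logarithms. Sieve entries take $\xi_k^2\asymp k$ and bounded weights. The papers impose different regularity conditions, and the middle three rows include losses that we do not treat.*

The closest result on bias correction is that of Lin et al. (2024). They show that the square-root barrier is real for Z-estimators and that the jackknife reaches $k\ll n^{2/3}$. Chang, Kuchibhotla and Rinaldo (2023) reach the same range for least squares projections. Sur and Candès (2019) treat logistic regression with $k$ proportional to $n$ under a Gaussian design. Uniform theory for uncorrected sieve estimators includes Belloni et al. (2015) and Luo and Zhou (2026). Refined couplings, such as those of Cattaneo, Masini and Underwood (2026), concern the linear term and leave the bias in Proposition 1 untouched.

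Several parts of our construction are borrowed. Koltchinskii and Li (2023) estimate Taylor polynomials by products of independent preliminary estimators. Their efficiency results start from preliminary estimators that are root-$n$ accurate in every direction, which the sieve estimator need not be. Estimating the Gram matrix on a separate sample follows Liu, Mukherjee, Newey and Robins (2017). Correcting bias by shifting the score equation goes back to Firth (1993).

Section 2 gives the setup, and Section 3 explains the obstacles. Section 4 presents the estimator and the main results. Section 5 concludes. Proofs are in the appendix.

## 2 Setup and Examples

We observe i.i.d. pairs $(Z_i,X_i)$, $i\le n$, with $X_i\in\mathcal X$. Their law may depend on $n$. Nonnegative weights $\psi^\pm_\eta=\psi^\pm(Z,\eta)$ depend on a nuisance parameter with true value $\eta_0$. Put $S_\eta=\psi_\eta^++\psi_\eta^-$, and drop the subscript when $\eta=\eta_0$. The risk of a policy function $g$ is
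$$\mathbb E\big[\psi^+\mathbf 1\{g(X)\ge0\}+\psi^-\mathbf 1\{g(X)<0\}\big].$$

**Example I: Maximum score.** For a binary outcome $Y$, take $\psi^+=1-Y$ and $\psi^-=Y$. ▲

**Example II: Utility maximization.** Take $\psi^+$ and $\psi^-$ to be the utilities forgone by the two actions, relative to the better action for the realized outcome. ▲

**Example III: Welfare maximization.** Let $\psi_1,\psi_0$ be inverse-propensity or doubly robust scores for the two potential outcomes. Take $\psi^+=\bar\psi-\psi_1$ and $\psi^-=\bar\psi-\psi_0$, where $\bar\psi\ge\max(\psi_1,\psi_0)$. ▲

For a strictly convex $\phi$ with $\phi'(0)<0$, write
$$\ell(t)=\psi^+\phi(-t)+\psi^-\phi(t),$$
suppressing the observation. The representative policy function $g_*$ minimizes $\mathbb E[\ell(g(X))]$ over measurable $g$. In the absence of ties, its sign is the optimal rule (Bartlett, Jordan and McAuliffe, 2006; LLSW, Theorem 4.1). As in LLSW, we take $g_*$ to be bounded.

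Let $p:\mathcal X\to\mathbb R^k\setminus\{0\}$ be the sieve basis, and let $\xi_k=\sup_x\|p(x)\|$. Inside expectations and averages, $p$ means $p(X)$. Define
$$\beta_k=\arg\min_b\mathbb E[\ell(p^\top b)],\qquad g_k=p^\top\beta_k,\qquad e=\ell'(g_k(X)),$$
$$Q=\mathbb E[\ell''(g_k(X))pp^\top],\qquad\Sigma=\mathbb E[e^2pp^\top],\qquad\Omega=Q^{-1}\Sigma Q^{-1},\qquad\sigma^2(x)=p(x)^\top\Omega p(x).$$

We write $\mathbb E_I$ for the average over a block $I$ of observations and $\mathbb E_n$ for the full-sample average. Matrix norms are operator norms. The positive constants $c,C$ do not depend on $n$ and may change between occurrences.

## 3 Issues

The estimator $\widehat g$ of LLSW minimizes the empirical surrogate risk on each of a fixed number of balanced folds and averages the fits.

### 3.1 Failure beyond the Square Root of the Sample Size

Consider Example I with the logistic loss $\phi(t)=\log(1+e^{-t})$. Let $k$ be a multiple of three, and let $X$ be uniform on $\{0,1,\dots,k\}$. Let $p(0)=(1,\dots,1)^\top$, and let $p(j)$ be $\sqrt k$ times the $j$th coordinate vector for $j\ge1$. Then $\xi_k^2=k$, and the sieve consists of the functions satisfying $g(0)=k^{-1/2}\sum_{j\ge1}g(j)$.

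Let $\mathbb P(Y=1\mid X)=\Lambda(g_*(X))$, where $\Lambda$ is the logistic distribution function and
$$g_*(0)=-1,\qquad g_*(j)=\begin{cases}2-k^{-1/2},&1\le j\le k/3,\\-1-k^{-1/2},&k/3<j\le k.\end{cases}$$
Here $g_k=g_*$, and the eigenvalues of $\mathbb E[pp^\top]$, $Q$ and $\Sigma$ are bounded above and away from zero.

**Proposition 1:** *In this model, suppose that $\sqrt{n\log n}\ll k\ll n/\log n$. With probability tending to one,*
$$\widehat g(0)-g_*(0)\ge c\,k^{3/2}/n.$$
*The score-bootstrap band built from $\widehat g$ has coverage tending to zero. If also $k\gg n^{2/3}$, its lower endpoint at $x=0$ tends to $+\infty$ in probability, although $g_*(0)=-1$.*

In particular, exact specification and $\xi_k^2\log k=o(n)$ do not give $\widehat g$ the uniform rate $\xi_k\sqrt{\log k/n}$. LLSW state that rate under their high-level Assumption 5.2, which involves $\widehat g$ itself and is therefore restrictive even without a nuisance parameter.

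### 3.2 Lack of a Starting Point

A Taylor correction expands $\ell'$ around a preliminary fit and needs that fit to be close to the truth at each covariate value. By Proposition 1, the natural preliminary fit can diverge when $k\gg n^{2/3}$. We therefore need a correction that makes progress from Euclidean accuracy alone.

## 4 Corrected Estimation and Inference for the Policy Function

### 4.1 The Corrected Estimator

Fix an integer $J\ge2$ and a width $\tau>0$. Let $[s]=\max\{-\tau,\min(s,\tau)\}$.

**The correction step.** Its inputs are vectors $b_0,\dots,b_J\in\mathbb R^k$ and two blocks $I_1,I_2$. For each observation, put $a_l=p(X)^\top b_l$, $w=\ell''(a_0)$, and
$$U=\sum_{j=2}^J\frac{\ell^{(j+1)}(a_0)}{j!}\prod_{l=1}^j[a_l-a_0],\qquad A=\ell'(a_0)+w(a_1-a_0)+U.$$
Let $H_m=\mathbb E_{I_m}[wpp^\top]$ for $m=1,2$. Compute
$$b^\circ=b_1-H_2^{-1}\mathbb E_{I_1}[pA],\qquad s=p(X)^\top b^\circ-a_0,\tag{4.1}$$
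$$v=\mathbb E_{I_1}\big[p\{\ell'(a_0+[s])+w(s-[s])\}\big],\tag{4.2}$$
$$b^+=\arg\min_b\big\{\mathbb E_{I_1}[\ell(p^\top b)]-v^\top b\big\}.\tag{4.3}$$
The output is $b^+$, or zero if $b^+$ is not well defined.

Equation (4.1) is a Newton step with a Taylor-corrected score. If $|s|\le\tau$ throughout $I_1$, then $v$ is the empirical score at $b^\circ$, so $b^+=b^\circ$. Otherwise, the convex program (4.3) restores the curvature that the Newton step missed.

**The recursion.** A fit of depth zero is the zero vector. A fit of depth $j$ applies the correction step to $J+1$ fits of depth $j-1$ and two new blocks. All blocks in this tree are disjoint. A fit of depth $J$ uses at most $(J+1)^J$ blocks.

**Cross-fitting.** For simplicity, let $n$ be divisible by four, and split the sample into halves. The first half serves as $I_1$ in the last step of a fit of depth $J$. Half of the remaining observations are used to compute a nuisance estimate $\widehat\eta$, which enters all weights in the tree. The rest supply the other blocks, each of size
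$$n_0=\big\lfloor n/\{4(J+1)^J\}\big\rfloor.$$
Repeat with the halves exchanged, and let $\check\beta$ be the average of the two fits. The estimator is $\check g=p^\top\check\beta$.

For studentization, let $\widehat\ell$ be the loss evaluated at the nuisance estimate from the opposite half. Set
$$\widehat Q=\mathbb E_n[\widehat\ell''(\check g(X))pp^\top],\qquad\widehat\Sigma=\mathbb E_n[\widehat\ell'(\check g(X))^2pp^\top],$$
$$\widehat\Omega=\widehat Q^{-1}\widehat\Sigma\widehat Q^{-1},\qquad\widehat\sigma^2(x)=p(x)^\top\widehat\Omega p(x).$$

### 4.2 Large Sample Theory

**Assumption 4.1 (Loss):** For all $t\in\mathbb R$ and $j\ge2$, $\phi''(t)\ge c$ and $|\phi^{(j)}(t)|\le C^j(j!)^2$.

The squared loss satisfies this assumption. The logistic and exponential losses satisfy it after a change outside a fixed interval $[-B,B]$. To make this change, replace $\phi''$ by $\chi\phi''+1-\chi$ and keep $\phi(0)$ and $\phi'(0)$. Here $0\le\chi\le1$ is a compactly supported cutoff of Gevrey order two that equals one on $[-B,B]$. The result is again a valid surrogate, and it has the same $g_*$ if $B\ge\sup|g_*|$.

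**Assumption 4.2 (Sieve):**

(i) The eigenvalues of $\mathbb E[pp^\top]$, $Q$ and $\Sigma$ lie in $[c,C]$, and $\sup_x|g_k(x)|\le C$.

(ii) The set $\{p(x)/\|p(x)\|:x\in\mathcal X\}$ can be covered by $n^C$ sets of diameter at most $1/n$.

Part (ii) holds for the usual bases in fixed dimension. It also holds for every basis on a set of polynomial cardinality.

**Assumption 4.3 (Weights and Nuisance Estimators):** There are $M=M_n\ge1$, $\epsilon_n\to0$ and sets $\mathcal T_n\ni\eta_0$ that contain both nuisance estimates with probability tending to one. For every $\eta\in\mathcal T_n$:

(i) $\mathbb E[S_\eta^2\mid X]\le C$ and $\mathbb E[S_\eta^2\mathbf 1\{S_\eta>M\}\mid X]\le\epsilon_nM^2/n$ almost surely.

(ii) $\mathbb E[(\psi_\eta^\pm-\psi^\pm)^2\mid X]^{1/2}\le\epsilon_n/\log^2n$ almost surely, and
$$\big\|\mathbb E[\psi_\eta^\pm-\psi^\pm\mid X]\big\|_{L^2}\le\epsilon_n/(\sqrt n\log n).$$

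In (i), $M$ can be constant for bounded weights, $C\log n$ for conditionally sub-exponential weights, and $n^{1/q}\log n$ under a bounded conditional moment of order $q>2$. Part (ii) is void when the weights are known. In Example III with bounded doubly robust scores and constant $\bar\psi$, its last condition restricts a product of nuisance errors.

**Assumption 4.4 (Growth):** For every constant $C$,
$$\frac{M^2\xi_k^2\log n}{n_0\tau^2}\to0,\qquad n(CJ\tau)^J\to0,\qquad\tau\sqrt{n/n_0}\,\log^3n\to0.$$

Let $\kappa_n=\exp\sqrt{\log n\log\log n}$. Assumption 4.4 holds whenever
$$M^2\xi_k^2\le n/\kappa_n^4,\tag{4.4}$$
with the choices
$$\tau=1/\kappa_n,\qquad J=\Big\lceil2\sqrt{\log n/\log\log n}\Big\rceil.$$
Indeed, $\tau^J\le n^{-2}$ and $\log n=\kappa_n^{o(1)}$, while $(CJ)^J$ and $n/n_0$ are both $\kappa_n^{1+o(1)}$. If $M^2\xi_k^2\le n^{1-\delta}$ for a fixed $\delta\in(0,1)$, one can instead use $\tau=n^{-\delta/3}$ and the fixed depth $J=\lceil4/\delta\rceil$.

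With $\mathcal N_k$ a standard Gaussian vector in $\mathbb R^k$, define
$$t(x)=\frac{\sqrt n\{\check g(x)-g_k(x)\}}{\widehat\sigma(x)},\qquad G(x)=\frac{p(x)^\top\Omega^{1/2}\mathcal N_k}{\sigma(x)}.$$

**Theorem 4.1:** *Suppose that Assumptions 4.1–4.4 hold.*

*(i) The estimator satisfies*
$$\sup_x\frac1{\sigma(x)}\bigg|\sqrt n\{\check g(x)-g_k(x)\}+p(x)^\top Q^{-1}\frac1{\sqrt n}\sum_{i=1}^np(X_i)e_i\bigg|=o_p(1/\log n),$$
*and $\sup_x|\check g(x)-g_k(x)|=O_p(\xi_k\sqrt{\log n/n})$.*

*(ii) Uniformly over all functions $f_1,f_2:\mathcal X\to[-\infty,\infty]$,*
$$\mathbb P(f_1\le t\le f_2\text{ on }\mathcal X)-\mathbb P(f_1\le G\le f_2\text{ on }\mathcal X)\to0.$$

*(iii) If also $M^2k\xi_k^2\log^3n=o(n)$, then $G$ can be constructed on an extension of the probability space so that $\sup_x|t(x)-G(x)|=o_p(1/\log n)$.*

*All three statements remain true with $\check g-g_*$ in place of $\check g-g_k$ if*
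$$\sup_x\sqrt n\,|g_k(x)-g_*(x)|/\sigma(x)=o(1/\log n).\tag{4.5}$$

**Remark 1:** Condition (4.5) follows from an approximation condition of the kind used by LLSW. Suppose that $\sup_x|p(x)^\top b-g_*(x)|\le B_k$ for some $b$. Since $\mathbb E[\ell'(g_*(X))\mid X]=0$, the gradient of the risk at $b$ has norm at most $CB_k$. Strong convexity gives $\|\beta_k-b\|\le CB_k$, and hence
$$|g_k(x)-g_*(x)|\le C(1+\|p(x)\|)B_k.$$
Thus $\sqrt nB_k\log n\to0$ and $\inf_x\|p(x)\|\ge c$ imply both (4.5) and the boundedness of $g_k$. Take bounded weights, $\xi_k^2\asymp k$ and $B_k\asymp k^{-h/d}$, where $h$ is the smoothness and $d$ the number of covariates. Our conditions can then be met for every $h>d/2$. Those of LLSW require $h>5d/2$. ▲

**Remark 2:** The exponent of $n$ in (4.4) is optimal. For a histogram with $k$ equally likely cells, $\xi_k^2=k$. If $k/n$ stays away from zero, some cells are empty with probability tending to one, and no estimator is uniformly consistent over bounded functions in the sieve. ▲

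**Remark 3:** The set $\mathcal X$ may exceed the support of $X$. By adding points of probability zero at which $p$ equals prescribed unit vectors, one obtains simultaneous inference on any polynomial number of linear functionals of $\beta_k$. ▲

### 4.3 Bootstrap Inference

Let $\omega_i$ be i.i.d. standard normal variables independent of the data, and put
$$t^b(x)=\frac{p(x)^\top\widehat Q^{-1}n^{-1/2}\sum_i\omega_i\widehat\ell_i'(\check g(X_i))p(X_i)}{\widehat\sigma(x)}.$$
For $\alpha\in(0,1)$, let $\widehat c$ be the conditional $(1-\alpha)$-quantile of $\sup_x|t^b(x)|$. Define $\check g_\pm=\check g\pm\widehat c\,\widehat\sigma/\sqrt n$.

**Theorem 4.2:** *Under Assumptions 4.1–4.4,*
$$\mathbb P(\check g_-\le g_k\le\check g_+\text{ on }\mathcal X)\to1-\alpha.$$
*The same holds for $g_*$ under (4.5), and for the one-sided bands calibrated by $\sup_xt^b(x)$.*

Under (4.5), the optimal action region therefore satisfies
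$$\{\check g_-\ge0\}\subseteq\{g_*\ge0\}\subseteq\{\check g_+\ge0\}$$
with asymptotic probability at least $1-\alpha$. This applies to the model of Proposition 1 for all $k\le n/\kappa_n^4$.

## 5 Conclusion

For general sieves, inference based on the uncorrected surrogate estimator can fail just beyond $k=\sqrt n$. A recursive correction extends uniform inference to $k=n^{1-o(1)}$ without changing the asymptotic variance.

Three limitations remain. We do not know whether $\kappa_n^4$ can be replaced by a power of $\log n$. The pathwise coupling in Theorem 4.1(iii) covers a smaller range than the band approximation, although it improves the restriction $k^4\xi_k^2\ll n$ to $k\xi_k^2\ll n$ for bounded weights. Finally, the recursion splits the sample heavily, and we make no claim about its performance in small samples.

# Appendix

## A Proofs

All statements below are for sufficiently large $n$.

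### A.1 Proof for Section 3: Failure of the Uncorrected Estimator

**Proof of Proposition 1:** Consider first the fit on one fold. Let $n_j$ be the number of its observations with $X=j$, and let $\bar n\asymp n/k$ be their common expectation. Let $\widehat\pi_j$ be the success frequency in cell $j$, and put $\pi_j=\Lambda(g_*(j))$.

Since $\bar n/\log n\to\infty$, Bernstein's inequality gives
$$\max_j|n_j/\bar n-1|+\max_j|\widehat\pi_j-\pi_j|=o_p(1).$$
With probability tending to one, the empirical risk is therefore strictly convex and coercive. Put $\theta=\Lambda(\widehat g(0))-\widehat\pi_0\in[-1,1]$. The first-order conditions are
$$\Lambda(\widehat g(j))=\widehat\pi_j-\frac{\theta n_{\{0\}}}{n_j\sqrt k},\qquad j\ge1,$$
where $n_{\{0\}}$ denotes the count in cell $0$. Hence $\max_{j\ge1}|\widehat g(j)-g_*(j)|=o_p(1)$, and
$$\widehat g(j)\ge\Lambda^{-1}(\widehat\pi_j)-C\theta_+/\sqrt k.$$

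Let $\Delta=\widehat g(0)-g_*(0)$ and $W=k^{-1/2}\sum_{j\ge1}\{\Lambda^{-1}(\widehat\pi_j)-g_*(j)\}$. Summing over $j$ gives $\Delta\ge W-C\theta_+$. Since $\theta_+\le\Delta_+/4+|\widehat\pi_0-\pi_0|$,
$$C\Delta_+\ge W-O_p(\bar n^{-1/2}).\tag{A.1}$$

In $W$, replace $\Lambda^{-1}$ by a smooth function $f$ on $[0,1]$ that agrees with it on $[0.1,0.9]$. This leaves $W$ unchanged with probability tending to one. Given the covariates, the $\widehat\pi_j$ are independent binomial proportions, and
$$\mathbb E[f(\widehat\pi_j)\mid X_1,\dots,X_n]-f(\pi_j)=\frac{f''(\pi_j)\pi_j(1-\pi_j)}{2n_j}+O(n_j^{-3/2})=\frac{\sinh g_*(j)}{n_j}+O(n_j^{-3/2}).$$
The conditional variance of $W$ is $O_p(1/\bar n)$. Therefore
$$W=\frac{\sqrt k}{\bar n}\Big\{\frac{\sinh2-2\sinh1}3+o_p(1)\Big\}+O_p(\bar n^{-1/2}).$$
The constant in braces is positive, and the first term dominates because $k\gg\sqrt n$. Now (A.1) proves the lower bound on each fold, and hence for the average over folds.

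The cells $j\ge1$ give $\lambda_{\min}(\widehat Q)\ge c$, and $|\ell'|\le1$ gives $\|\widehat\Sigma\|\le C$, both with probability tending to one. The bootstrap critical value is $O(\sqrt{\log k})$, since it is a quantile of the maximum of $k+1$ absolute standard normal variables. The half-width at $0$ is thus $O_p(\sqrt{k\log n/n})=o_p(k^{3/2}/n)$. The remaining claims follow. ∎

### A.2 Lemmas for Section 4: The Correction Step

In this subsection the weights are fixed functions of the observation, with $S\le M$ and $\mathbb E[S^2\mid X]\le C$. Let $P$ denote integration over a fresh observation, holding all other random quantities fixed. Write $\beta$ for the minimizer of the sieve risk, and put $g=p^\top\beta$, $e=\ell'(g)$ and $Q=P[\ell''(g)pp^\top]$. Thus $P[pe]=0$.

We assume that $\sup|g|\le C$ and that the eigenvalues of $P[pp^\top]$ and $P[Spp^\top]$ lie in $[c,C]$. We also maintain Assumptions 4.1, 4.2(ii) and 4.4. All bounds depend only on the constants and sequences in these conditions.

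Set $L=\log n$, $\nu=\sqrt{L/n_0}$, and
$$\|b\|_*=\sup_x\frac{|p(x)^\top b|}{\|p(x)\|},\qquad|||T|||=\sup_{\|u\|=1}\big(\mathbb E|u^\top T|^L\big)^{1/L}.$$
The assumptions give $ck\le\xi_k^2\le n$, $M\xi_k\nu=o(\tau)$, $\tau=o(L^{-3})$ and $J\tau\to0$. We use four facts, in which $I$ is a block of size at least $n_0$.

**(F1)** *For every random vector $T$, $(\mathbb E\|T\|_*^L)^{1/L}\le C|||T|||$.*

To see this, choose one unit vector $u_j$ from each covering set in Assumption 4.2(ii). Then $\|b\|_*\le\max_j|u_j^\top b|+\|b\|/n$. Also, $c\|b\|^2\le P[(p^\top b)^2]\le\xi_k^2\|b\|_*^2$. Hence $\|b\|_*\le2\max_j|u_j^\top b|$. Bound the $L$th power of the maximum by the sum of $L$th powers, and use $n^{C/L}=e^C$.

**(F2)** *If $f$ is a fixed function with $|f|\le\theta S$, then $|||(\mathbb E_I-P)[pf]|||\le C\theta\sqrt{L/|I|}$.*

This follows from Lemma B.1(i) and $M\xi_k\nu\le1$.

**(F3)** *If $f$ is a fixed function with $|f|\le C(S+S^2)$, then $\|(\mathbb E_I-P)[fpp^\top]\|\le\tau/2$ with probability at least $1-n^{-3}$.*

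Each summand has norm and matrix variance at most $CM^2\xi_k^2$. Lemma B.1(ii) bounds the failure probability by $2k\exp\{-cn_0\tau^2/(M^2\xi_k^2)\}$.

**(F4)** *If $\|\mathbb E_I[Spp^\top]\|\le C$ and $|f|\le S\sum_lc_l|p^\top d_l|$, then $\|\mathbb E_I[pf]\|\le C\sum_lc_l\|d_l\|$.*

This deterministic statement follows from the Cauchy–Schwarz inequality.

Assumption 4.1 gives $cS\le\ell''\le CS$, $|e|\le CS$, and
$$\big(|\ell^{(j+1)}|+|\ell^{(j+2)}|\big)/j!\le S(Cj)^j,\qquad j\ge1.\tag{A.2}$$
Consequently, $U$ is Lipschitz in $a_l$ with constant $Sc_l$, for deterministic numbers $c_l$ satisfying
$$\sum_{l=0}^Jc_l\le\sum_{j=2}^J(2j+1)(Cj)^j\tau^{j-1}\le C\tau.\tag{A.3}$$
The last inequality uses $J\tau\to0$, and its constant does not depend on $J$.

By (F2), fix $K$ such that $|||Q^{-1}\mathbb E_I[pe]|||\le K\nu$ for every block. Call a random vector $N$ *regular* if
$$\mathbb EN=0,\qquad\sup_x|p(x)^\top N|\le\tau/2\ \text{ almost surely},\qquad|||N|||\le3K\nu.$$

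Let $N_0,\dots,N_J$ be independent regular vectors, independent of the observations in $I_1$ and $I_2$. A bar denotes a quantity from the correction step run on the ideal inputs $\bar b_l=\beta+N_l$. Let $\mathcal E_2$ be the event that the bound in (F3) holds on $I_2$ for $f=S$ and $f=\ell''(g)$. Define
$$D=\big(\bar b^\circ-\beta+Q^{-1}\mathbb E_{I_1}[pe]\big)\mathbf 1_{\mathcal E_2},\qquad T=D-Q^{-1}\mathbb E_{I_1}[pe].$$
Thus $\bar b^\circ=\beta+T$ on $\mathcal E_2$.

**Lemma A.1 (Ideal Inputs):** *We have $\|\mathbb ED\|\le C/n$ and $|||D|||\le C\tau\nu$. The event $\mathcal A=\{\sup_x|p(x)^\top T|\le\tau/4\}$ has probability at least $1-n^{-3}$. Moreover, $\|\mathbb E[T\mathbf 1_{\mathcal A}]\|\le C/n$, and*
$$N^+=T\mathbf 1_{\mathcal A}-\mathbb E[T\mathbf 1_{\mathcal A}]$$
*is regular.*

**Proof:** Since $|\bar a_l-\bar a_0|\le\tau$, no factor in $\bar U$ is clipped. Let $A^{(l)}$ be obtained from $\bar A$ by replacing $\bar a_{l+1},\dots,\bar a_J$ with $g$. Then $A^{(J)}=\bar A$. The function $A^{(0)}$ is the Taylor polynomial of $\ell'$ of degree $J$ around $\bar a_0$, evaluated at $g$. By (A.2),
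$$|A^{(0)}-e|\le S(CJ)^J\tau^{J+1}\le S/n.$$

The unclipped expression is affine in each of $a_1,\dots,a_J$. Hence
$$A^{(l)}-A^{(l-1)}=W_l\,p^\top N_l,$$
where $W_l$ depends only on the observation and $N_0,\dots,N_{l-1}$. By (A.3), $|W_1-\ell''(g)|\le CS\tau$, and $|W_l|\le Sc_l$ for $l\ge2$. It follows that $|\bar A-e|\le CS\tau$ and
$$P[p\bar A]=QN_1+\sum_{l=1}^J\Gamma_lN_l+\rho.$$
Here $\rho=P[p(A^{(0)}-e)]$ has norm at most $C/n$. The matrix $\Gamma_l$ depends only on $N_0,\dots,N_{l-1}$, and the norms $\|\Gamma_l\|$ have deterministic bounds that sum to at most $C\tau$.

Substituting into (4.1) gives, on $\mathcal E_2$,
$$D=(Q^{-1}-\bar H_2^{-1})\big(\mathbb E_{I_1}[pe]+QN_1\big)-\bar H_2^{-1}\Big\{(\mathbb E_{I_1}-P)[p(\bar A-e)]+\sum_{l=1}^J\Gamma_lN_l+\rho\Big\}.\tag{A.4}$$
The matrix $\bar H_2$ depends only on $N_0$ and $I_2$. On $\mathcal E_2$ it satisfies $\|\bar H_2-Q\|\le C\tau$, because $|\ell''(\bar a_0)-\ell''(g)|\le CS\tau$.

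Given $N_0$ and $I_2$, every term in (A.4) except the one containing $\rho$ has mean zero. Thus $\|\mathbb ED\|\le C/n$.

For the moment bound, treat the terms of (A.4) separately:

- For the first product, condition on $N_0$ and $I_2$, and use (F2) and the regularity of $N_1$.
- For the empirical process term, condition on $I_2$ and all $N_l$, and use (F2) with $\theta=C\tau$.
- For $\bar H_2^{-1}\Gamma_lN_l$, condition on $I_2,N_0,\dots,N_{l-1}$, and use the regularity of $N_l$.

Minkowski's inequality gives $|||D|||\le C\tau\nu+C/n\le C\tau\nu$.

Therefore $|||T|||\le2K\nu$. By (F1) and Markov's inequality,
$$\mathbb P(\mathcal A^c)\le(C\xi_k\nu/\tau)^L\le n^{-3}.$$
Since $\mathbb ET=\mathbb ED$, the Cauchy–Schwarz inequality in each direction gives
$$\|\mathbb E[T\mathbf 1_{\mathcal A}]\|\le C/n+2K\nu n^{-3/2}\le C/n.$$
Finally, $\sup_x|p(x)^\top N^+|\le\tau/4+C\xi_k/n\le\tau/2$ and $|||N^+|||\le2K\nu+C/n\le3K\nu$. ∎

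**Lemma A.2 (Contraction):** *Let the actual inputs $b_0,\dots,b_J$ also be independent of the observations in $I_1$ and $I_2$. Put $r=\max_l\|b_l-\bar b_l\|$. With probability at least $1-6n^{-3}$,*
$$\|b^+-\beta-T\|\le C\tau r\qquad\text{and}\qquad\|b^+-\beta-N^+\|\le C\tau r+C/n.$$

**Proof:** Work on the intersection of $\mathcal E_2$, $\mathcal A$ and the events
$$\|(\mathbb E_{I_1}-P)[Spp^\top]\|\le\tau/2,\qquad\|H_1-H_2\|\le\tau.$$
This intersection has the stated probability by Lemma A.1 and (F3), where for the last event we condition on $b_0$. On it, (F4) applies to both blocks and $\|H_2^{-1}\|\le C$. Also, $b\mapsto\mathbb E_{I_1}[\ell(p^\top b)]$ is $c$-strongly convex on $\mathbb R^k$.

Put $d=b^\circ-b_1$ and $\bar d=\bar b^\circ-\bar b_1=T-N_1$. On $\mathcal A$, both $|p^\top\bar d|$ and $|\bar s|$ are at most $\tau$ everywhere. Thus $\bar v=\mathbb E_{I_1}[p\,\ell'(p^\top\bar b^\circ)]$, and
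$$\bar b^+=\bar b^\circ=\beta+T.$$
Since $|(w-\bar w)p^\top\bar d|\le CS\tau|a_0-\bar a_0|$, (F4) gives
$$\|(H_m-\bar H_m)\bar d\|\le C\tau r,\qquad m=1,2.\tag{A.5}$$

Next, $|\bar a_1-\bar a_0|\le\tau$ implies
$$|A-\bar A|\le CS\big(|a_0-\bar a_0|+|a_1-\bar a_1|\big)+|U-\bar U|.$$
By (4.1),
$$H_2(d-\bar d)=-\mathbb E_{I_1}[p(A-\bar A)]-(H_2-\bar H_2)\bar d.$$
Combining these relations with (A.3), (F4) and (A.5) yields
$$\|d-\bar d\|+\|b^\circ-\bar b^\circ\|\le Cr.\tag{A.6}$$

Let $R=\ell'(a_0+[s])-\ell'(a_0)-\ell''(a_0)[s]$. Because $|\ell'''|\le CS$ and $|[s]|\le\tau$, this function is Lipschitz in $(a_0,s)$ on all of $\mathbb R^2$, with constant $CS\tau$. Since $s=p^\top d+a_1-a_0$, equations (4.1) and (4.2) give the exact identity
$$v=\mathbb E_{I_1}\big[p\{\ell'(a_0)+ws+R\}\big]=(H_1-H_2)d+\mathbb E_{I_1}[p(R-U)].$$
Subtracting its barred version gives
$$v-\bar v=(H_1-H_2)(d-\bar d)+(H_1-\bar H_1)\bar d-(H_2-\bar H_2)\bar d+\mathbb E_{I_1}[p(R-\bar R)]-\mathbb E_{I_1}[p(U-\bar U)].$$
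Each term has norm at most $C\tau r$, by (A.3), (A.5), (A.6) and (F4). Strong convexity in (4.3) now gives
$$\|b^+-\bar b^+\|\le C\|v-\bar v\|\le C\tau r.$$
The second claim follows because $\|T-N^+\|\le C/n$ on $\mathcal A$. ∎

**Lemma A.3 (Recursion):** *If $b$ is a fit of depth $J$ and $I_1$ is the first block of its last step, then*
$$\big\|b-\beta+Q^{-1}\mathbb E_{I_1}[pe]\big\|_*=O_p(\tau\nu)=o_p\big(1/(\sqrt nL)\big).$$

**Proof:** Attach the regular vector $N=0$ to each leaf of the tree. At every other node, attach the vector $N^+$ that Lemma A.1 produces from the vectors of its children. Both this vector and the actual fit depend only on the blocks in that node's subtree. The independence requirements of Lemmas A.1 and A.2 therefore hold at every node.

There are at most $n$ correction steps, so Lemma A.2 applies to all of them with probability at least $1-6n^{-2}$. Let $r_j$ be the largest distance between a fit of depth $j$ and its attached vector $\beta+N$. On this event,
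$$r_0=\|\beta\|\le C,\qquad r_j\le C\tau r_{j-1}+C/n.$$
At the root, Assumption 4.4 then gives
$$\|b-\beta-T\|\le C\tau r_{J-1}\le C(C\tau)^J+C/n\le C/n.$$
Finally, $T+Q^{-1}\mathbb E_{I_1}[pe]=D$, and $\|D\|_*=O_p(\tau\nu)$ by Lemma A.1 and (F1). ∎

### A.3 Proofs for Section 4: Estimation and Inference

**Proof of Theorem 4.1:** We return to the notation of the main text.

*Linear representation.* Consider one of the two fits, and condition on its nuisance estimate $\eta\in\mathcal T_n$. Replace its weights by $\psi_\eta^\pm\mathbf 1\{S_\eta\le M\}$. This changes the fit with probability at most $n\mathbb P(S_\eta>M)\le\epsilon_n$. Mark quantities based on the new weights with a tilde.

Assumption 4.3 and $M/\sqrt n=o(L^{-3})$ give
$$\mathbb E[(\tilde\psi^\pm-\psi^\pm)^2\mid X]^{1/2}=o(L^{-2}),\qquad\big\|\mathbb E[\tilde\psi^\pm-\psi^\pm\mid X]\big\|_{L^2}=o\big(1/(\sqrt nL)\big),\tag{A.7}$$
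uniformly in $X$ and $\eta$. Since $Q\preceq C\,P[Spp^\top]$, the eigenvalues of $P[\tilde Spp^\top]$ are bounded above and away from zero. The modified risk is thus strongly convex. By (A.7), its gradient at $\beta_k$ has norm $o(1/(\sqrt nL))$. Therefore
$$\|\tilde\beta-\beta_k\|=o\big(1/(\sqrt nL)\big),\qquad\sup_x|p(x)^\top(\tilde\beta-\beta_k)|=o(L^{-2}).$$
In particular, Lemma A.3 applies to the modified weights.

Put $e^M=e\mathbf 1\{S\le M\}$, and define
$$\zeta=-Q^{-1}\big(pe^M-P[pe^M]\big),\qquad V=n^{-1/2}\sum_{i=1}^n\zeta_i.$$
The preceding bounds show that $\|\tilde Q-Q\|$ and $\mathbb E[(\tilde e-e^M)^2\mid X]^{1/2}$ are $o(L^{-2})$. Hence the centered vector $\tilde Q^{-1}p\tilde e+\zeta$ has norm at most $CM\xi_k$ and standard deviation $o(L^{-2})$ in every unit direction. By Lemma B.1(i) and (F1), its average over a half sample has $\|\cdot\|_*$-norm
$$o_p\big(L^{-2}\sqrt{L/n}\big)+O_p(LM\xi_k/n)=o_p\big(1/(\sqrt nL)\big).$$
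Applying Lemma A.3 and averaging the two fits gives
$$\big\|\sqrt n(\check\beta-\beta_k)-V\big\|_*=o_p(1/L).\tag{A.8}$$

With probability tending to one, $e_i^M=e_i$ for all $i$. Also, $\|P[pe^M]\|=\|P[pe\mathbf 1\{S>M\}]\|\le CM/n$. Since $\sigma(x)\asymp\|p(x)\|$, (A.8) proves the representation in (i). The rate follows from $\|V\|_*=O_p(\sqrt L)$, which holds by (F1) and (F2).

*Studentization.* Part (i) gives $\sup|\check g-g_k|=o_p(\tau)$. On each half sample, use the truncated weights as above. With probability tending to one, replacing $\check g$ by $g_k$ changes $\tilde\ell''$ by at most $C\tilde S\tau$ and $(\tilde\ell')^2$ by at most $C\tilde S^2\tau$.

Conditionally on the nuisance estimate, apply (F3) to $\tilde S$, $\tilde S^2$, $\tilde\ell''(g_k)$ and $\tilde\ell'(g_k)^2$. By (A.7) and the Cauchy–Schwarz inequality, the population matrices for the last two functions are within $o(L^{-2})$ of $Q$ and $\Sigma$. Thus
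$$\|\widehat\Omega-\Omega\|=o_p(L^{-2}),\qquad\sup_x\big|t(x)-p(x)^\top V/\sigma(x)\big|=o_p(1/L).\tag{A.9}$$

*Gaussian approximation.* The covariance matrix $\Omega_M$ of $\zeta$ satisfies $\|\Omega_M-\Omega\|\le CM^2/n=o(L^{-2})$. The matrix square root is Lipschitz on matrices whose eigenvalues are bounded away from zero. Hence, by (F1), for every fixed $\Omega_1$ near $\Omega$,
$$\mathbb E\big\|(\Omega_1^{1/2}-\Omega^{1/2})\mathcal N_k\big\|_*\le C\sqrt L\,\|\Omega_1-\Omega\|.\tag{A.10}$$

Use Assumption 4.2(ii) to partition $\mathcal X$ into at most $n^C$ sets $\mathcal X_j$. Choose $x_j\in\mathcal X_j$ and put $u_j=p(x_j)/\sigma(x_j)$. On $\mathcal X_j$ we have $\|p(x)/\sigma(x)-u_j\|\le C/n$. Since $\|V\|$ and $\|\mathcal N_k\|$ are $O_p(\sqrt k)$, (A.9) and (A.10) give
$$\max_j\sup_{x\in\mathcal X_j}|t(x)-u_j^\top V|=o_p(1/L),\qquad\max_j\sup_{x\in\mathcal X_j}\big|G(x)-u_j^\top\Omega_M^{1/2}\mathcal N_k\big|=o_p(1/L).$$

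Given $f_1,f_2$, define the rectangles
$$\mathcal R_\pm=\prod_j\Big[\sup_{\mathcal X_j}f_1\mp\frac1L,\ \inf_{\mathcal X_j}f_2\pm\frac1L\Big].$$
Up to an error $o(1)$ that does not depend on $f_1,f_2$, the probability $\mathbb P(f_1\le t\le f_2)$ lies between the probabilities that $(u_j^\top V)_j$ belongs to $\mathcal R_-$ and to $\mathcal R_+$. The same holds for $G$ and $(u_j^\top\Omega_M^{1/2}\mathcal N_k)_j$.

By Lemma B.2(i), the rectangle probabilities of these two vectors differ by at most $C(M^2\xi_k^2L^7/n)^{1/6}$. This tends to zero by Assumption 4.4. By Lemma B.2(ii), applied to the Gaussian coordinates and their negatives, the Gaussian probability of $\mathcal R_+\setminus\mathcal R_-$ is at most $C/\sqrt L$. This proves (ii).

*Coupling.* Lemma B.3 gives a coupling with
$$\|V-\Omega_M^{1/2}\mathcal N_k\|=O_p\big(M\xi_k\sqrt{kL/n}\big).$$
It can be realized jointly with the data by drawing $\mathcal N_k$ from its conditional law given $V$. Together with (A.9) and (A.10), this proves (iii).

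Finally, (4.5) changes the standardized centering by $o_p(1/L)$, which all the arguments above allow. ∎

**Proof of Theorem 4.2:** Given the data, $t^b$ has the law of $p(x)^\top\widehat\Omega^{1/2}\mathcal N_k/\widehat\sigma(x)$. By (A.9) and (A.10), the conditional expectation of the uniform distance between this process and $G$ is $o_p(1/L)$.

Let $F$ be the distribution function of $\sup_x|G(x)|$. The rectangle argument above shows that
$$\sup_y\{F(y+1/L)-F(y-1/L)\}\to0.$$
Hence the conditional distribution function of $\sup_x|t^b(x)|$ is uniformly within $o_p(1)$ of $F$, and the largest jump of $F$ tends to zero. For some $\gamma_n\to0$, the critical value $\widehat c$ therefore lies between the $F$-quantiles at levels $1-\alpha-\gamma_n$ and $1-\alpha+\gamma_n$, with probability tending to one.

Applying Theorem 4.1(ii) at these two deterministic quantiles gives $\mathbb P(\sup_x|t(x)|\le\widehat c)\to1-\alpha$. The one-sided cases follow in the same way, using the symmetry of $G$. The statements for $g_*$ use the last part of Theorem 4.1. ∎

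## B Results Quoted from the Literature

**Lemma B.1 (Bernstein inequalities; Boucheron, Lugosi and Massart, 2013, Chapter 2; Tropp, 2012, Theorem 1.4):**

(i) If $Y_i$ are independent centered variables with $|Y_i|\le B$ and $\sum_i\mathbb EY_i^2\le v$, then $\|\sum_iY_i\|_{L^q}\le C(\sqrt{qv}+qB)$ for $q\ge2$.

(ii) If $Y_i$ are independent centered symmetric $k\times k$ matrices with $\|Y_i\|\le B$ and $\|\sum_i\mathbb EY_i^2\|\le v$, then
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|\ge y\Big)\le2k\exp\{-y^2/(2v+2By/3)\}.$$

**Lemma B.2 (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1 and Lemma A.1):** Let $Y_i$ be i.i.d. centered vectors in $\mathbb R^m$ whose coordinates have variances in $[c,C]$ and are bounded by $B\ge1$. Let $W$ be a centered Gaussian vector with the same covariance. There is $C'$, depending only on $c$ and $C$, such that:

(i) For every rectangle $\mathcal R$,
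$$\Big|\mathbb P\Big(n^{-1/2}\sum_iY_i\in\mathcal R\Big)-\mathbb P(W\in\mathcal R)\Big|\le C'\{B^2\log^7(mn)/n\}^{1/6}.$$

(ii) (Nazarov's inequality.) For $y\in\mathbb R^m$ and $a>0$,
$$\mathbb P(W\le y+a\mathbf 1)-\mathbb P(W\le y)\le C'a\sqrt{\log(2m)}.$$

**Lemma B.3 (Eldan, Mikulincer and Zhai, 2020, Theorem 1):** Let $Y_i$ be i.i.d. centered vectors in $\mathbb R^k$ with $\|Y_i\|\le B$. For $n\ge2$, the quadratic Wasserstein distance between $n^{-1/2}\sum_iY_i$ and the centered Gaussian law with the same covariance is at most $CB\sqrt{k\log n/n}$, with $C$ universal.
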